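# The Optimal Superlinear Rate of an Algorithm for the Generalized Chebyshev Center of Nonsmooth Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the problem of covering a compact convex set $A\subset\mathbb R^n$, $n\ge2$, by the smallest homothetic copy of a compact convex set $B$. Arkhipov proved that his algorithm for this problem converges locally with order $\alpha\in(1,2]$ when $B$ is strictly convex and the gap between the support functions obeys two-sided power bounds at $n+1$ contact directions surrounding the origin. We remove the strict convexity and both bounds. Suppose the gap is minimized exactly on $n+1$ fixed parts of the sphere, each containing a contact direction, and any choice of one point per part surrounds the origin. Then, from any starting point, the ratios of consecutive errors are summable to the power $n/2$, and $k$ iterations multiply the error by at most $(C/k)^{2k/n}$. The constant depends only on the parts and on $n$. The exponent is optimal: in fixed dimension, the worst-case number of iterations is $(n/2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$, and no deterministic method based on the same subproblems has a smaller leading term. Under the original hypotheses the order is always at least two. A linear programming variant allows any set of contact directions with the origin in the interior of its convex hull.

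*Keywords*: Chebyshev center, support function, exchange algorithm, superlinear convergence, lower complexity bound

## 1. INTRODUCTION

Fix nonempty compact convex sets $A,B\subset\mathbb R^n$, $n\ge2$, and consider the problem

$$t^0=\min\{t\ge0\mid A\subset x+tB\ \text{ for some }x\in\mathbb R^n\}.\tag{1}$$

We assume that it has a solution $w^0=(t^0,x^0)$ with $t^0>0$. In particular, $B$ is not a point. When $B$ is the Euclidean unit ball $B_1(0)$, the solution consists of the Chebyshev radius and center of $A$.

Write $h_M(p)=\max_{y\in M}(p,y)$ for the support function of a compact set $M$. For $w=(t,x)\in\mathbb R^{n+1}$ put

$$f_w(p)=(x,p)+t\,h_B(p)-h_A(p),\qquad f=f_{w^0},\qquad Z=\{p\in S^{n-1}\mid f(p)=0\}.\tag{2}$$

The inclusion in (1) means that $f_w\ge0$ on the unit sphere $S^{n-1}$. Thus $f\ge0$. We call the elements of $Z$ *contact directions*.

Balashov [2] solves (1) approximately by imposing the constraints on a grid. Arkhipov [1] keeps only $n+1$ constraints and moves them to minimizers of $f_w$ at each iteration. His main result [1, Theorem 1] assumes that $B$ is strictly convex, that $f$ has $n+1$ minimizers $p_j^0$ with $0\in\operatorname{int}\operatorname{conv}\{p_j^0\}$, and that near each of them

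$$\mu\|p-p_j^0\|^2\le f(p)\le M\|p-p_j^0\|^\alpha,\qquad \mu>0,\quad 1<\alpha\le2.\tag{3}$$

The conclusion is convergence of order $\alpha$ in some neighborhood of $w^0$.

This algorithm is a multiple exchange method of Remez type. The Remez method converges linearly for continuous data [3]. Quadratic rates for it and for related methods of semi-infinite programming are known for smooth nondegenerate data [4–6]. The algorithm is also Newton's method for a system of concave equations. For such systems, superlinear convergence without a rate follows from semismoothness and nonsingularity [7]; see [8] for the closely related algorithm of Howard. Explicit orders, as in [7, 9], rest on a power bound for the linearization error, which general convex sets need not satisfy. For a single scalar equation, monotonicity of the slopes can replace such a bound. This idea underlies Radzik's analysis [10], and summability of the relative Newton errors in the scalar case appears in [11]. We know of no earlier result that determines the worst-case superlinear rate of the multidimensional iteration without regularity assumptions.

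This paper determines that rate for problems with $0\in\operatorname{int}\operatorname{conv}Z$, when the inner minimizations are exact and are carried out on suitable fixed subsets of the sphere.

- Theorem 1 gives an explicit superlinear bound from every starting point. It uses neither (3) nor strict convexity, and $Z$ may be infinite.
- Theorem 2 shows that the left inequality in (3) alone gives order two.
- Theorem 3 treats the case where $n+1$ suitable subsets do not exist or are not known.
- Theorem 4 shows that no deterministic method using the same inner minimizations improves the exponent in Theorem 1.

The main new tool is an inequality for points in convex position (Lemma 2), which replaces the monotonicity of slopes.

We measure errors in the norm

$$N(t,x)=\max_{y\in B}\|x+ty\|.\tag{4}$$

It is a norm on $\mathbb R^{n+1}$ because $B$ has at least two points. For the unit ball, $N(t,x)=|t|+\|x\|$.

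## 2. THE ALGORITHM AND THEORETICAL RESULTS

**Definition 1.** Let $\rho>0$. Closed sets $U_1,\dots,U_{n+1}\subset S^{n-1}$ are *$\rho$-admissible* if each of them meets $Z$ and

$$B_\rho(0)\subset\operatorname{conv}\{p_1,\dots,p_{n+1}\}\quad\text{for all }p_1\in U_1,\dots,p_{n+1}\in U_{n+1}.$$

If some $n+1$ contact directions have the origin in the interior of their convex hull, then small closed caps around them are $\rho$-admissible for some $\rho$. This covers every problem to which [1, Theorem 1] applies.

**Algorithm 1** [1]. Take any $w_0\in\mathbb R^{n+1}$. Given $w_k=(t_k,x_k)$:

1) For each $j$, choose a minimizer $p_{j,k}$ of $f_{w_k}$ on $U_j$.

2) Let $w_{k+1}$ be the solution of the linear system $f_w(p_{j,k})=0$, $j=1,\dots,n+1$.

In [1] the minimization is implemented by gradient descent, while the convergence proof treats its output as a minimizer over a neighborhood of $p_j^0$; see [1, (A.8)]. We use the same exact model. All bounds below count iterations and do not include the cost of step 1.

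Put $e_k=N(w_k-w^0)$ and $\ell_w(p)=(x,p)+t\,h_B(p)$. The function $\ell_w$ depends linearly on $w$, and $f_w=f+\ell_{w-w^0}$.

**Lemma 1.** *Let $P\subset S^{n-1}$ be compact, with $B_\rho(0)\subset\operatorname{conv}P$, and let $w=(t,x)$.*

*(a) The function $\ell_w$ is $N(w)$-Lipschitz. If $t\le0$, then $\min_P\ell_w\le-\rho N(w)$.*

*(b) If $t\le t^0$ and $f_w\ge0$ on $P$, then $\rho N(w-w^0)\le\max_Pf$.*

*(c) If $p$ minimizes $f_w$ on a closed set $U\subset S^{n-1}$ that meets $Z$, then $f(p)\le N(w-w^0)\operatorname{dist}(p,Z\cap U)$.*

Part (b) with $P=Z$ shows that $w^0$ is unique when $0\in\operatorname{int}\operatorname{conv}Z$.

**Lemma 2.** *Let $z_1,\dots,z_m$ lie on the boundary of a compact convex set $K\subset B_1(0)\subset\mathbb R^n$. Then*

$$\sum_{i=1}^{m-1}\operatorname{dist}\bigl(z_i,\operatorname{conv}\{z_{i+1},\dots,z_m\}\bigr)^{n/2}\le C_n,\tag{5}$$

*where $C_n$ depends only on $n$.*

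**Lemma 3.** *Let $p_1,\dots,p_m\in S^{n-1}$. Suppose that for each $i<m$ there are $\delta_i\ge0$ and $\bar w_i$ with $N(\bar w_i)\le1$ such that $\ell_{\bar w_i}(p_l)-\ell_{\bar w_i}(p_i)\ge\delta_i$ for all $l>i$. Then $\sum_{i<m}\delta_i^{n/2}\le12^{n/2}C_n$.*

These lemmas lead to the main result. Its proof shows that $e_k=0$ implies $e_{k+1}=0$; in that case the ratio $e_{k+1}/e_k$ is read as zero.

**Theorem 1.** *Let $U_1,\dots,U_{n+1}$ be $\rho$-admissible. For every starting point and every choice of minimizers, Algorithm 1 is well defined and*

$$\sum_{k=0}^\infty\Bigl(\frac{e_{k+1}}{e_k}\Bigr)^{n/2}\le C,\tag{6}$$

*where $C$ depends only on $n$ and $\rho$. Consequently, $e_{k+1}/e_k\to0$ and*

$$e_k\le\Bigl(\frac Ck\Bigr)^{2k/n}e_0\qquad\text{for all }k\ge1.\tag{7}$$

When a growth condition is available, a lower bound on $f$ suffices to give an order of convergence.

**Theorem 2.** *In the setting of Theorem 1, let $\mu>0$ and $\beta>1$ be such that*

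$$f(p)\ge\mu\operatorname{dist}(p,Z\cap U_j)^\beta\qquad\text{for all }p\in U_j\tag{8}$$

*and all $j$. Then*

$$e_{k+1}\le\rho^{-1}\mu^{-1/(\beta-1)}e_k^{\beta/(\beta-1)}\qquad\text{for all }k\ge0.\tag{9}$$

*Suppose in addition that $Z\cap U_1=\{z\}$, that $U_1$ is a neighborhood of $z$ in the sphere, and that $f(p)\le M\|p-z\|^\beta$ near $z$. Then, for some $c>0$, there are starting points with arbitrarily small $e_0>0$ and $e_1\ge c\,e_0^{\beta/(\beta-1)}$.*

The left inequality in (3) is (8) with $\beta=2$ on small caps. Hence the order $\alpha$ in [1, Theorem 1] can always be replaced by $2$, and both the right inequality in (3) and the strict convexity of $B$ can be deleted.

The origin may be interior to $\operatorname{conv}Z$ without being interior to the hull of any $n+1$ contact directions. An example is the set of $2n$ signed coordinate vectors. The following variant covers such problems.

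**Algorithm 2.** Given nonempty closed sets $U_1,\dots,U_m\subset S^{n-1}$, proceed as in Algorithm 1, but take for $w_{k+1}$ any solution of the linear program

$$\min\{t\mid w=(t,x)\in\mathbb R^{n+1},\ f_w(p_{j,k})\ge0,\ j=1,\dots,m\}.$$

**Theorem 3.** *Let $B_{3r}(0)\subset\operatorname{conv}Z$, $r>0$. Let $U_1,\dots,U_m$ cover $Z$ and have diameters at most $r$. Then Algorithm 2 is well defined from every starting point, $e_{k+1}\le e_k/2$, and (6), (7) hold with $C=C(n,r,m)$. If (8) holds for every $U_j$ that meets $Z$, then (9) holds with $\rho=2r$.*

One may cover the whole sphere, so that only a value of $r$ has to be known. The number $m$ is then exponential in $n$, but it does not depend on the required accuracy.

## 3. EXAMPLES

1) Let $B=\{y\in\mathbb R^2\mid y_1^4+y_2^4\le1\}$, and let $A$ be the triangle with vertices $(0,1)$ and $2^{-1/4}(\pm1,-1)$. Then $t^0=1$, $x^0=0$, and the contact directions are $(0,1)$ and $2^{-1/2}(\pm1,-1)$. Near the first one,

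$$f(p)=\bigl(|p_1|^{4/3}+p_2^{4/3}\bigr)^{3/4}-p_2\sim\tfrac34|p_1|^{4/3}.$$

Near the other two, $f$ grows quadratically. So (3) holds only for $\alpha\le4/3$, whereas Theorem 2 gives order $2$.

2) Let $B=B_1(0)$, and let $v_1,\dots,v_{n+1}\in S^{n-1}$ be the vertices of a regular simplex. Put

$$U_j=\{p\in S^{n-1}\mid(p,v_j)\ge\cos\omega\},\qquad\omega=\frac1{2n}.\tag{10}$$

The simplex has inradius $1/n$, and $\|p-v_j\|\le\omega$ on $U_j$. Hence these caps are $\frac1{2n}$-admissible whenever each of them meets $Z$.

Take $A=\operatorname{conv}\bigcup_j(v_j+D_j)$, where the $D_j\subset B_r(0)$ are arbitrary nonempty compact sets and $(2n+1)r\le\sin\omega$. Since $t^0\le1+r$, we have $1-(v_j,x^0)\le\|v_j-x^0\|\le1+2r$ for all $j$. This gives $\|x^0\|\le2nr$. Every contact direction points from $x^0$ to some $v_j+D_j$, so $Z\subset\bigcup_jU_j$. Optimality of $x^0$ gives $0\in\operatorname{conv}Z$, while $(p,v_j)<0$ on $U_i$ for $i\ne j$. Therefore $Z$ meets every $U_j$.

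Thus (7) holds for all these perturbed simplices, with one constant and with caps known in advance. The sets $D_j$ need not be strongly convex, as they are in [1, Theorem 2].

## 4. SPECIAL CASE OF A POLYTOPE IN A BALL: A LOWER BOUND

In this section $B=B_1(0)$ and the $U_j$ are the caps (10). Let $\mathcal A$ be the class of polytopes $A$ with $t^0=1$, $\|x^0\|\le1$, and exactly $n+1$ contact directions, one in each cap.

**Definition 2.** A *query* is a point $w\in\mathbb R^{n+1}$. Its *answer* consists, for each $j$, of all pairs $(p,a)$ such that $p$ minimizes $f_w$ on $U_j$, $a\in A$, and $(p,a)=h_A(p)$. A *deterministic method* chooses each query, and finally its output $\hat x$, as an arbitrary function of the preceding answers.

Algorithm 1, with any fixed rule for breaking ties, uses one query per iteration. A general method may store all answers and may query arbitrarily far from the solution.

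**Theorem 4.** *There is $c=c(n)>0$ with the following property. For every $k\ge1$ and every deterministic method making at most $k$ queries, there is $A\in\mathcal A$ for which*

$$\|\hat x-x^0\|\ge\Bigl(\frac{c}{k^{2/n}\ln(2k)}\Bigr)^k.\tag{11}$$

The polytope depends on $k$, and so does its constant $\mu$ in (8). There is therefore no conflict with Theorem 2.

**Corollary 1.** *Fix $n\ge2$. The least number of queries with which a deterministic method can guarantee $\|\hat x-x^0\|\le\varepsilon$ on $\mathcal A$ is*

$$\Bigl(\frac n2+o(1)\Bigr)\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)},\qquad\varepsilon\to0.\tag{12}$$

*Algorithm 1 attains (12). Moreover, Theorem 1 becomes false if the exponent $n/2$ in (6) is replaced by any smaller positive number.*

## 5. CONCLUSION

With exact minimization on admissible sets, Algorithm 1 converges superlinearly at a rate that is uniform over the convex sets $A$ and $B$. Its worst-case iteration count is asymptotically optimal among deterministic methods using the same subproblems, including the leading constant $n/2$. Growth of order $\beta$ at the contact directions gives convergence of order $\beta/(\beta-1)$.

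The bounds (7) and (11) differ by a factor $O(\ln(2k))$ per iteration, which does not affect (12). Problems with $0\notin\operatorname{int}\operatorname{conv}Z$, randomized methods, and the cost of the inner minimizations are not treated here.

## APPENDIX

*Normalization.* Replace $B$ by $(B-y_0)/R$ and $(t,x)$ by $(Rt,x+ty_0)$, where $R>0$. This preserves $f_w$, $\ell_w$, $N(w)$ and both algorithms. We may therefore assume that $0\in B$ and $\max_{y\in B}\|y\|=1$. Then

$$0\le h_B(p)\le\|p\|,\qquad\|x\|\le N(t,x),\qquad|t|\le2N(t,x).\tag{A.1}$$

**Proof of Lemma 1.** (a) If $t\ge0$, then $\ell_w=h_{x+tB}$. If $t\le0$, then $\ell_w=-h_{-x-tB}$. Both sets lie in the ball of radius $N(w)$ about the origin, which gives the Lipschitz bound. For $t\le0$,

$$\max_P(-\ell_w)=\max_{y\in B}\max_{p\in P}(-x-ty,p)\ge\rho N(w).$$

(b) On $P$ we have $-\ell_{w-w^0}=f-f_w\le f$. Apply (a) to $w-w^0$.

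(c) For $z\in Z\cap U$, the inequality $f_w(p)\le f_w(z)$ reads $f(p)\le\ell_{w-w^0}(z)-\ell_{w-w^0}(p)$. Apply (a). $\square$

**Proof of Lemma 2.** We examine $K$ through the nearest points of exterior points, a device familiar from Dudley's approximation theorem [12]. Let $P_i=\{z_i,\dots,z_m\}$, and define

$$G_i(y)=\operatorname{dist}(y,P_i)^2-\operatorname{dist}(y,K)^2,\qquad\Phi_i=\int_{B_7(0)}\sqrt{G_i(y)}\,dy.$$

Then $0\le G_i\le G_{i+1}$ and $\Phi_m\le8\operatorname{Vol}B_7(0)$. Fix $i<m$, and put $z=z_i$ and $d=\operatorname{dist}(z,\operatorname{conv}P_{i+1})\le2$. It suffices to prove

$$\Phi_{i+1}-\Phi_i\ge c_nd^{n/2}\tag{A.2}$$

with $c_n>0$. We may assume $d>0$.

1) Let $\nu$ be an outer unit normal to $K$ at $z$. By separation, there is a unit vector $u_0$ with $(u_0,z_l-z)\le-d$ for all $l>i$. Then also $(u_0+\nu,z_l-z)\le-d$, so $u_0+\nu\ne0$. The unit vector $u=(u_0+\nu)/\|u_0+\nu\|$ satisfies

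$$(u,\nu)\ge0,\qquad(u,z_l-z)\le-d/2\quad(l>i).$$

Let $s=\operatorname{dist}(u,\mathbb R_+\nu)$, which is the sine of the angle between $u$ and $\nu$. Consider

$$E=\{z+a\nu+bu+\eta\mid0\le a\le1,\ 2\le b\le3,\ \|\eta\|\le\sqrt d\}\subset B_7(0).$$

This set contains the orthogonal product of a parallelogram of area $s$ and an $(n-2)$-dimensional ball of radius $\sqrt d$. It also contains a cylinder of height $1$ and radius $\sqrt d$. Hence

$$\operatorname{Vol}E\ge c_n'(s+\sqrt d)\,d^{(n-2)/2}.\tag{A.3}$$

2) For $y\in E$ and $l>i$,

$$\|y-z_l\|^2-\|y-z\|^2=\|z_l-z\|^2-2(y-z,z_l-z)\ge\|z_l-z\|^2+2d-2\sqrt d\,\|z_l-z\|\ge d.$$

Thus $z$ is the point of $P_i$ nearest to $y$, and $G_{i+1}(y)\ge G_i(y)+d$.

3) The supporting half-space at $z$ gives $\operatorname{dist}(y,K)\ge(y-z,\nu)_+$, where the subscript denotes the positive part. So for $y\in E$,

$$G_i(y)\le\|y-z\|^2-(y-z,\nu)_+^2=\operatorname{dist}(y-z,\mathbb R_+\nu)^2\le(3s+\sqrt d)^2.$$

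Together with item 2, this yields on $E$

$$\sqrt{G_{i+1}}-\sqrt{G_i}\ge\sqrt{G_i+d}-\sqrt{G_i}\ge\frac d{2\sqrt{G_i+d}}\ge\frac d{6(s+\sqrt d)}.$$

Integrating over $E$ and using (A.3) gives (A.2). $\square$

**Proof of Lemma 3.** Put $H(p)=h_B(p)+\|p\|$. This function is convex, positively homogeneous and $2$-Lipschitz, and $\|p\|\le H(p)\le2\|p\|$. The points $z_l=p_l/H(p_l)$ lie on the boundary of $K=\{H\le1\}\subset B_1(0)$.

Fix $i<m$. Write $\bar w_i=(t,x)$ and $\gamma=\ell_{\bar w_i}(p_i)$, so that $|t|\le2$ and $|\gamma|\le1$. Define

$$F(p)=2H(p)-\ell_{\bar w_i}(p)+\gamma\|p\|=(2-t)h_B(p)+(2+\gamma)\|p\|-(x,p).$$

The first expression shows that $F$ is $6$-Lipschitz, and the second shows that it is convex. By homogeneity, $F(z_i)=2$, and for $l>i$

$$F(z_l)=2-\frac{\ell_{\bar w_i}(p_l)-\gamma}{H(p_l)}\le2-\frac{\delta_i}2.$$

By convexity, $F\le2-\delta_i/2$ on $\operatorname{conv}\{z_{i+1},\dots,z_m\}$. The distance from $z_i$ to this hull is therefore at least $\delta_i/12$. Apply Lemma 2. $\square$

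**Proof of Theorem 1.** Items 1 and 2 adapt the classical proof of linear convergence of the Remez method [3]. Note that $\rho\le1$.

1) *One step.* Fix $k\ge0$ and write $p_j=p_{j,k}$. Suppose $\ell_w(p_j)=0$ for all $j$. Lemma 1(a), applied to $w$ or $-w$, gives $w=0$. So the system in step 2 is nonsingular.

Let $\lambda_j$ be the barycentric coordinates of the origin in the simplex with vertices $p_j$. This simplex contains $-\rho p_j$, and $0=\frac\rho{1+\rho}p_j+\frac1{1+\rho}(-\rho p_j)$. Hence $\lambda_j\ge\rho/2$.

Put $s=\sum_j\lambda_jh_B(p_j)$. Since $B$ contains a unit vector, $\max_jh_B(p_j)\ge\rho$. With (A.1) this gives $0<s\le1$. From $f_{w_{k+1}}(p_j)=0$ and $\sum_j\lambda_jp_j=0$ we obtain

$$\sum_j\lambda_jf_w(p_j)=s(t-t_{k+1})\qquad\text{for every }w=(t,x).\tag{A.4}$$

Taking $w=w^0$ gives $t^0-t_{k+1}\ge\frac\rho2\max_jf(p_j)\ge0$. Lemma 1(b), (c) now yield

$$\rho e_{k+1}\le\max_jf(p_{j,k})\le2e_k\qquad(k\ge0).\tag{A.5}$$

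Writing $g_k=t^0-t_k$ and using (A.1), we conclude that

$$\frac{\rho^2}2e_k\le g_k\le2e_k\qquad(k\ge1).\tag{A.6}$$

2) *Linear convergence.* Let $k\ge1$. For every $j$ we have $f_{w_k}(p_{j,k})\le f_{w_k}(p_{j,k-1})=0$. Choose $z_j\in Z\cap U_j$. Since $t_k\le t^0$, Lemma 1(a) gives

$$\min_jf_{w_k}(p_{j,k})\le\min_jf_{w_k}(z_j)=\min_j\ell_{w_k-w^0}(z_j)\le-\rho e_k.$$

Then (A.4) with $w=w_k$ gives $t_{k+1}-t_k\ge\rho^2e_k/2\ge\rho^2g_k/4$. Thus $g_{k+1}\le(1-\rho^2/4)g_k$, and by (A.6)

$$e_l\le\frac4{\rho^2}\Bigl(1-\frac{\rho^2}4\Bigr)^{l-k}e_k\qquad(l\ge k\ge1).\tag{A.7}$$

3) *Separation from later directions.* Choose an integer $L=L(\rho)\ge1$ with $8\rho^{-2}(1-\rho^2/4)^{L-1}\le\rho/2$. By (A.5) and (A.7),

$$f(p_{j,l})\le2e_l\le\frac\rho2e_{k+1}\qquad\text{for all }j,\ k\ge0,\ l\ge k+L.$$

For each $k$ with $e_k>0$, use (A.5) to choose $j(k)$ with $f(p_{j(k),k})\ge\rho e_{k+1}$. Put

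$$\bar w_k=\frac{w_k-w^0}{e_k},\qquad\delta_k=\frac{\rho e_{k+1}}{2e_k}\le1.$$

Let $j=j(k)$ and $l\ge k+L$. Since $p_{j,l}\in U_j$, we have $f_{w_k}(p_{j,k})\le f_{w_k}(p_{j,l})$. Therefore

$$\ell_{\bar w_k}(p_{j,l})-\ell_{\bar w_k}(p_{j,k})\ge\frac{f(p_{j,k})-f(p_{j,l})}{e_k}\ge\delta_k.\tag{A.8}$$

4) *Summation.* Divide the indices with $e_k>0$ into $(n+1)L$ classes according to $j(k)$ and $k\bmod L$. By (A.8), Lemma 3 applies to every finite subset of a class, taken in increasing order. The last index of the subset contributes at most $1$. Hence

$$\sum_k\delta_k^{n/2}\le(n+1)L\,(1+12^{n/2}C_n),$$

which proves (6). The inequality between the geometric and arithmetic means, applied to the first $k$ terms of (6), gives (7). $\square$

**Proof of Theorem 2.** The upper bound uses the standard stability estimate for minimizers under a growth condition; compare [13, Chapter 4]. Let $D=\operatorname{dist}(p_{j,k},Z\cap U_j)$. By (8) and Lemma 1(c),

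$$\mu D^\beta\le f(p_{j,k})\le e_kD.$$

Hence $D\le(e_k/\mu)^{1/(\beta-1)}$ and $f(p_{j,k})\le\mu^{-1/(\beta-1)}e_k^{\beta/(\beta-1)}$. Now (A.5) gives (9).

For the second statement, take a unit vector $u\perp z$ and a small $\varepsilon>0$. Let $w_0=(t^0,x^0-\varepsilon u)$. Then $e_0=\varepsilon$ and $f_{w_0}(p)=f(p)-\varepsilon(u,p)$. With $\varphi=(\varepsilon/(4M))^{1/(\beta-1)}$, the point $z\cos\varphi+u\sin\varphi$ lies in $U_1$, and the value of $f_{w_0}$ there is at most

$$M\varphi^\beta-\varepsilon\varphi/2=-\varepsilon\varphi/4.$$

Since $f\ge0$, the minimizer $p=p_{1,0}$ satisfies $\|p-z\|\ge(u,p)\ge\varphi/4$. Finally, $f_{w_1}(p)=0$ gives

$$e_1\ge-\ell_{w_1-w^0}(p)=f(p)\ge\mu(\varphi/4)^\beta=c\,\varepsilon^{\beta/(\beta-1)}.\qquad\square$$

**Proof of Theorem 3.** Let $J=\{j\mid U_j\cap Z\ne\emptyset\}$, $P=\{p_{j,k}\mid j\in J\}$ and $\rho=2r$. Every point of $Z$ is within distance $r$ of $P$. So $h_P\ge h_Z-r\ge\rho$ on the sphere, that is, $B_\rho(0)\subset\operatorname{conv}P$.

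The feasible points of the linear program with $t\le t^0$ form a closed set containing $w^0$. It is bounded by Lemma 1(b). Thus the program has a solution, and $t_{k+1}\le t^0$. Lemma 1(b), (c) give

$$2r\,e_{k+1}\le\max_{j\in J}f(p_{j,k})\le r\,e_k.$$

This proves $e_{k+1}\le e_k/2$, and hence (A.7). It also proves (A.5) with $j$ restricted to $J$. Items 3 and 4 of the proof of Theorem 1, and the proof of (9), use only these inequalities and the minimality of $p_{j,k}$. They apply with $j\in J$ and at most $mL$ classes. $\square$

**Proof of Theorem 4.** We construct the polytope while answering the queries, following the resisting oracle principle of Nemirovsky and Yudin [14]. We maintain a ball of possible centers and sets of possible contact directions. Each answer will remove only a small part of the latter.

In this proof $C,c,c_0,c_1$ are positive constants depending only on $n$, and $C,c$ may change from line to line. Let $\sigma$ be the surface measure on $S^{n-1}$. Let $V_j$ be the closed cap with center $v_j$ and angular radius $\omega/2$. Write $h_j=h_{U_j}$; this function is $1$-Lipschitz.

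1) *The initial sets.* Let $0<\delta\le\frac12\sin(\omega/2)$, and put

$$r_0=\delta^{n+1},\qquad L=\lceil\log_2(32\pi\delta^{-n})\rceil,\qquad\gamma=c_0/L,\qquad c_0\le1.$$

For $l=1,\dots,L$, call the vectors

$$\nu=\bigl(\cos(\pi i2^{-l}),\sin(\pi i2^{-l}),0,\dots,0\bigr),\qquad i=0,\dots,2^l-1,$$

the *normals of level $l$*. Obtain $S_j^0$ from $V_j$ by deleting the strips $|(\nu,q)|<\gamma2^{-l}$ for all levels $l$ and all normals $\nu$ of level $l$. Each strip has measure at most $C\gamma2^{-l}$, so the total deleted measure is at most $C\gamma L=Cc_0$. Fix $c_0$ so small that $\sigma(S_j^0)\ge\sigma(V_j)/2$.

Let $S_j\subset S_j^0$ be nonempty compact sets, let $0<r\le r_0$, and put $r'=\gamma\delta r$. For $y\in\mathbb R^n$ define

$$m_j(y)=\max_{q\in S_j}h_j(q+y),\qquad T_j(y)=\{q\in S_j\mid h_j(q+y)>m_j(y)-4r'\}.$$

Items 2 and 3 prove that for every $y$ there is $y'$ with

$$\|y'-y\|\le r/2,\qquad\sigma(T_j(y'))\le C\delta^{n/2}\quad\text{for all }j.\tag{A.9}$$

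2) *The case $\|y\|>r\delta^{-n}$.* Take $y'=y$. Fix $j$, and let $\Pi$ be the orthogonal projection onto $v_j^\perp$. We have $h_j(z)=\|z\|$ on the cone $\mathbb R_+U_j$. Outside this cone,

$$h_j(z)=(z,v_j)\cos\omega+\|\Pi z\|\sin\omega.$$

Split $T_j(y)$ into $T'$, where $q+y$ lies in the cone, and the remainder $T''$.

For $q,\tilde q\in T'$,

$$2|(q-\tilde q,y)|=\bigl|\|q+y\|^2-\|\tilde q+y\|^2\bigr|\le8r'(1+\|y\|).$$

So $T'$ lies in a slab of width $4r'(1+1/\|y\|)\le8\delta^n$. A slab of width $\eta$ meets the sphere in measure at most $C\sqrt\eta$. Hence $\sigma(T')\le C\delta^{n/2}$.

To treat $T''$, parametrize $V_j$ by $s=\Pi q$. The parameter ranges over the ball $\Omega\subset v_j^\perp$ of radius $\sin(\omega/2)$, and $\sigma$ is comparable to Lebesgue measure on $\Omega$. On $\Pi T''$, the function

$$\psi(s)=\sqrt{1-\|s\|^2}\,\cos\omega+\|s+\Pi y\|\sin\omega$$

takes values in an interval of length $4r'$. Within $\Omega$, its derivative along any ray from $-\Pi y$ is at least $\sin\omega-\cos\omega\tan(\omega/2)=\tan(\omega/2)$. Each such ray therefore meets $\Pi T''$ in length at most $Cr'$.

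Use polar coordinates in $v_j^\perp$ centered at $-\Pi y$. On $\Omega$ the Jacobian is at most $(1+\|\Pi y\|)^{n-2}$. The rays meeting $\Omega$ fill a solid angle at most $C(1+\|\Pi y\|)^{-(n-2)}$; for $n=2$ there are at most two rays. Thus $\sigma(T'')\le Cr'\le C\delta^{n/2}$, and (A.9) follows.

3) *The case $\|y\|\le r\delta^{-n}$.* We first move $y$ away from all lines $\mathbb Rq$ with $q\in\bigcup_jS_j^0$.

Move $y$ radially outward by $r/8$, in any direction if $y=0$, to a point $y_1$. Its norm $D$ lies in $[r/8,2r\delta^{-n}]$. Let $l$ be the least integer with $\pi2^{-l}D\le r/8$. Then $1\le l\le L$ and $2^{-l}D>r/(16\pi)$.

A rotation in the first two coordinates through an angle at most $\pi2^{-l}$ takes $y_1$ to a point $y_2$ orthogonal to a normal $\nu$ of level $l$. We have $\|y_2-y\|\le r/4$. For $q\in\bigcup_jS_j^0$,

$$\operatorname{dist}(y_2,\mathbb Rq)=D\operatorname{dist}(q,\mathbb Ry_2)\ge D|(\nu,q)|\ge\frac{\gamma r}{16\pi}.$$

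Let $Q$ be the axis-parallel cube with center $y_2$ and side $\gamma r/(100\sqrt n)$. Every $y'\in Q$ satisfies $\|y'-y\|\le r/2$ and

$$\operatorname{dist}(y',\mathbb Rq)\ge\frac{\gamma r}{100}\qquad\text{for all }q\in\bigcup_jS_j^0.\tag{A.10}$$

Moreover, $\|y'\|\le2\delta\le\sin(\omega/2)$. Hence $q+y'\in\mathbb R_+U_j$ and $h_j(q+y')=\|q+y'\|$ for $q\in V_j$. For $q\in T_j(y')$ it follows that

$$0\le h_{S_j}(y')-(q,y')=\tfrac12\bigl(m_j(y')^2-\|q+y'\|^2\bigr)\le8r'.\tag{A.11}$$

Next we choose $y'\in Q$ so that all $T_j(y')$ have small diameter. Let $b_1,\dots,b_n$ be the standard basis, put $\zeta=\gamma r\sqrt\delta$, and set

$$\Delta_{ij}(y')=h_{S_j}(y'+\zeta b_i)+h_{S_j}(y'-\zeta b_i)-2h_{S_j}(y')\ge0.$$

For a convex $1$-Lipschitz function on $\mathbb R$, the integral of the second difference with step $\zeta$ equals $\zeta^2$ times the total increase of the derivative. It is thus at most $2\zeta^2$. By Fubini's theorem, the mean of $\Delta_{ij}$ over $Q$ is at most $200\sqrt n\,\zeta^2/(\gamma r)=200\sqrt n\,r'$. We can therefore fix $y'\in Q$ with $\sum_{i,j}\Delta_{ij}(y')\le Cr'$.

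For $q,\tilde q\in T_j(y')$, (A.11) gives

$$\Delta_{ij}(y')\ge(q,y'+\zeta b_i)+(\tilde q,y'-\zeta b_i)-2h_{S_j}(y')\ge\zeta(q-\tilde q,b_i)-16r'.$$

Hence $\operatorname{diam}T_j(y')\le Cr'/\zeta=C\sqrt\delta$.

Finally, let $\varphi(q)\in[0,\pi]$ be the angle between $q$ and $y'$. On $T_j(y')$, the quantity $\|y'\|\cos\varphi$ varies by at most $8r'$, by (A.11). Also $\|y'\|\sin\varphi\ge\gamma r/100$ there, by (A.10). Since the sine is concave on $[0,\pi]$, the last inequality holds between any two such values of $\varphi$. So these values lie in an interval of length $800r'/(\gamma r)=800\delta$.

Each of the corresponding level sets of $\varphi$ is an $(n-2)$-dimensional sphere. It meets a set of diameter $C\sqrt\delta$ in $(n-2)$-dimensional measure at most $C\delta^{(n-2)/2}$; for $n=2$ it consists of two points. Integration in $\varphi$ gives $\sigma(T_j(y'))\le C\delta^{n/2}$. This completes the proof of (A.9).

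4) *Answering the queries.* We may assume that the method makes exactly $k$ queries. Take $\delta=c_1k^{-2/n}$. Here $c_1$ is so small that $\delta$ is allowed in item 1 and $kC\delta^{n/2}<\sigma(V_j)/2$, with $C$ from (A.9).

Start with the center $o=0$, the radius $r=r_0$, the sets $S_j=S_j^0$, and empty sets of points $W_j$. On receiving a query $(t,x)$:

- Apply (A.9) to $y=o-x$, and put $o'=x+y'$.
- For each $j$, choose $q_j\in S_j$ attaining $m_j(y')$, and add $a_j=o'+(1-r')q_j$ to $W_j$.
- For each $j$, answer with all maximizers $(p,a)$ of $(p,a-x)$ on $U_j\times\operatorname{conv}W_j$.
- Replace $o$, $r$, $S_j$ by $o'$, $r'$, $S_j\setminus T_j(y')$.

The sets $S_j$ remain compact. By the choice of $\delta$, they still have positive measure after $k$ queries. Since $\|o'-o\|\le r/2$ and $r'\le r/2$, the successive balls $B_r(o)$ are nested.

After the last query the radius is $r_k=\delta^{n+1}(\gamma\delta)^k$. Choose $q_j^*$ in each final set $S_j$. For any $x^*$ in the interior of the final ball, define

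$$A(x^*)=\operatorname{conv}\bigcup_j\bigl(W_j\cup\{x^*+q_j^*\}\bigr).$$

Each point $a_j$ added to $W_j$ satisfies $\|a_j-x^*\|<r'+(1-r')=1$. So $A(x^*)\subset B_1(x^*)$, and the boundary is touched exactly at the points $x^*+q_j^*$. Write $0=\sum_j\lambda_jq_j^*$ as a convex combination. If $A(x^*)\subset B_t(x)$, then

$$t\ge\sum_j\lambda_j(q_j^*,x^*+q_j^*-x)=1.$$

Hence $A(x^*)\in\mathcal A$, and its Chebyshev center is $x^*$.

5) *The answers are correct for $A(x^*)$.* The true answer to $(t,x)$ consists of the maximizers of $(p,a-x)$ on $U_j\times A(x^*)$. Call the final set $W_j\cup\{x^*+q_j^*\}$ the $j$th group. Its points lie within $2r_0<0.1$ of $V_j$.

For $p\in U_j$, we have $(p,q)\ge\cos(3\omega/2)>0.9$ on $V_j$, and $(p,q)\le-1/n+3\omega/2<0$ on $V_i$ for $i\ne j$. So only the $j$th group can contribute to a maximizer.

Fix a query, with its quantities $o'$, $r'$, $y'$, $S_j$. The point added at this query satisfies

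$$h_j(a_j-x)\ge m_j(y')-r'.$$

Every later point of the $j$th group, including $x^*+q_j^*$, has the form $a=o''+(1-s)q$, where $\|o''-o'\|\le r'$, $0\le s\le r'$ and $q\in S_j\setminus T_j(y')$. Therefore

$$h_j(a-x)\le h_j(q+y')+2r'\le m_j(y')-2r'.$$

Thus no later point has positive weight in a maximizer, and the answer given is the true one.

6) Take two opposite points $x^*$ at distance $r_k/2$ from the final center. The method receives the same answers for both polytopes, so its error on one of them is at least $r_k/2$. Since $\gamma\ge c/\ln(2k)$ and $\delta^{n+1}/2\ge c^k$, this gives (11). $\square$

**Proof of Corollary 1.** Start Algorithm 1 at $w_0=(1,0)$. On $\mathcal A$ we have $e_0\le1$ and $\rho=1/(2n)$, so (7) gives $\|x_k-x^0\|\le(C/k)^{2k/n}$. The logarithms of this bound and of the bound (11) both equal $-(2/n+o(1))\,k\ln k$. Solving for $k$ gives (12).

If (6) held with an exponent $s\in(0,n/2)$ and a constant depending only on $n$ and $\rho$, we would get $e_k\le(C/k)^{k/s}$ on $\mathcal A$. This contradicts (11) for large $k$. $\square$
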